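# Exact risk bounds for interpretations of probabilistic achievement and maintenance commitments

Claude

*Autonomous unpublished manuscript*

**Abstract.** The recipient of a probabilistic commitment knows the probability that a condition will hold at time $T$, and has to guess the rest of its dynamics in order to plan. Zhang, Durfee, and Singh bounded the resulting suboptimality for achievement commitments by $\Delta$, the gain in value from having the condition always true rather than always false. They conjectured that no interpretation of a maintenance commitment obeys this bound. We determine the best possible multiple of $\Delta$ for both types, for every time $T\ge2$ and probability $0<p<1$. We use their assumptions: one binary feature that toggles at most once, whose desired value never hurts the recipient, and a promise that is met exactly. For achievement, the best deterministic constant is $p\,(1-(1-p)^{T-1})/(1-(1-p)^T)$, and randomization lowers it to $1-T(1-p)((1-p)^{-1/T}-1)/p$. For maintenance, the best deterministic constant is given by the root of an explicit equation. It always exceeds one and is within one of $T(1-p)/\ln(1/p)$, even for interpretations tailored to the recipient's environment. This proves the conjecture for deterministic interpretations. A tailored interpretation that also randomizes has constant exactly one. Finally, we determine to within one the best deterministic constant for maintenance commitments that state exact intermediate probabilities.

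**Keywords:** Probabilistic commitment; Cooperative multiagent planning; Planning under uncertainty; Achievement commitment; Maintenance commitment; Minimax regret

## 1. Introduction

### 1.1. Motivation

Agents that plan separately can coordinate through promises. One robot, the *provider*, might tell another, the *recipient*, that a door will be open at time $T$ with probability $p$. If the door starts closed, this is an *achievement* commitment. If it starts open, it is a *maintenance* commitment. Neither promise says when the door will move, so the provider remains free to revise its own schedule.

The recipient pays for that freedom. Its planner needs transition probabilities for every time step, so it must complete the commitment into a full model, called an *approximate influence*. A policy that is optimal for this model can perform poorly under the provider's actual behavior. This article asks how much must be lost in the worst case, and which interpretation loses the least.

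### 1.2. Contributions

Let $\Delta=v^*_{M^+}-v^*_{M^-}$ be the difference between the recipient's optimal values when the condition always holds and when it never holds. Zhang, Durfee, and Singh [1, Theorem 1] showed that one interpretation of an achievement commitment has suboptimality at most $\Delta$. For maintenance, they gave examples in which each of five strategies exceeds $\Delta$ [1, Theorems 2 and 3], and stated their belief that no strategy is bounded [1, Section 3.5]. They also asked whether tailoring the interpretation to the environment would help, and how many intermediate time steps a commitment should specify [1, Section 5].

We work under the assumptions of [1], recalled in Section 2, with $T\ge2$ and $0<p<1$. The table gives the smallest multiple of $\Delta$ that an interpretation strategy can guarantee. Here $\xi>1$ is the solution of $\frac{\xi}{\xi+1}(1-1/\xi)^{T-1}=p$.

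| | Shown in [1] | Deterministic strategies | Randomized strategies |
|---|---|---|---|
| Achievement | at most $1$ | $C_a=p\,\dfrac{1-(1-p)^{T-1}}{1-(1-p)^T}$ | $D_a=1-\dfrac{T(1-p)}{p}\left((1-p)^{-1/T}-1\right)$ |
| Maintenance | above $1$ for five strategies | $C_m=(1-p)\,\xi$ | $1$ |

All four constants are exact.

The deterministic constants are attained by explicit influences that depend only on $T$ and $p$. The matching lower bounds hold even for strategies that know the environment and have unlimited computation (Theorems 2 and 4). Since $C_m>1$ and $C_m$ grows linearly in $T$, the conjecture of [1] holds for deterministic strategies, the kind studied there. We also compute the exact constant of every fixed influence (Theorems 1 and 3).

The randomized constants are attained in polynomial time by a strategy that uses the environment (Theorem 5). The conjecture therefore does not extend to such strategies. For maintenance, neither randomization nor knowledge of the environment alone avoids linear growth in $T$ (Theorem 4 and Proposition 2).

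Theorem 6 answers the question about intermediate time steps, for deterministic strategies and exactly stated probabilities, up to an additive one in the constant.

### 1.3. Related work

Probabilistic commitments were developed in [3,4], and the model of one agent's influence on another comes from [5]. The closest work is [1] and its conference version [2]. We know of no later improvement of their bounds. The imitation argument in our Lemma 1 is adapted from Lemmas 1 and 2 of [1].

Congeduti, Mey, and Oliehoek [6] bound the loss from an approximate influence in a more general model. Their bounds scale with the distance to the true influence, the size of the rewards, and the squared horizon. In our setting the distance need not be small, and the bounds depend on the rewards only through $\Delta$. Chatterjee and Doyen [7] study stopping times with adversarial distributions, under a constraint on the mean.

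We use several standard ideas from minimax regret. Equalizing the regret across scenarios and planning for a least favorable prior are classical; see [8] for the latter in reinforcement learning. Regan and Boutilier [9] formulate minimax regret over occupancy measures. Mastin, Jaillet, and Chin [10] solve randomized minimax regret with finitely many scenarios by linear programming. They also analyze planning for the average scenario, which they credit to Aissi et al. That averaging idea would give an upper bound of order $T$ here. Our contribution is the exact constants and the matching lower bounds.

## 2. Preliminaries

The recipient's *environment* is a finite Markov decision process with horizon $H\ge T$ and states $(l,u)$. The local state $l$ includes the time step and evolves according to $P_l(\cdot\mid(l,u),a)$. The feature $u\in\{u^-,u^+\}$ is observed by the recipient, evolves independently of it, and toggles at most once. The recipient collects $R(l_t,u_t)$ at times $t=1,\dots,H$.

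Write $v^+$ and $v^-$ for the optimal values when $u$ is fixed at $u^+$ and $u^-$, so that $\Delta=v^+-v^-$. An action is *neutral* at $l$ if it has the same local dynamics at $(l,u^-)$ and $(l,u^+)$. The first two assumptions of [1] are as follows.

**Assumption 1.** $R(l,u^+)\ge R(l,u^-)$ for every $l$.

**Assumption 2.** For any dynamics of $u$, some optimal policy takes only neutral actions when $u=u^-$.

As in the proof of [1, Lemma 2], the recipient's optimal policies are always taken to have this property.

### 2.1. Commitment semantics

A commitment $(T,p)$ promises that $\Pr(u_T=u^+)\ge p$. Achievement starts from $u_0=u^-$, and maintenance from $u_0=u^+$. Throughout, $T\ge2$ and $0<p<1$. Let $\tau$ be the first time at which $u_\tau\ne u_0$. Put

$$\rho=p\ \text{ for achievement},\qquad \rho=1-p\ \text{ for maintenance},\qquad \sigma=1-\rho .$$

The third assumption of [1] says that the provider delivers exactly what it promised.

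**Assumption 3.** $\Pr(\tau\le T)=\rho$. If it has not toggled by time $T$, an achievement feature never toggles, and a maintenance feature toggles at time $T+1$.

For both types, we label this remaining outcome $\tau=T+1$. An *admissible influence* is then a distribution $q=(q_1,\dots,q_{T+1})$ of $\tau$ with $q_{T+1}=\sigma$. Its survival probabilities and hazards are

$$S_t=\sum_{j>t}q_j\quad(0\le t\le T),\qquad h_t=q_t/S_{t-1}\quad(1\le t\le T).$$

They satisfy $S_0=1$ and $S_T=\prod_{t=1}^T(1-h_t)=\sigma$, so $0\le h_t\le\rho$.

For $1\le s\le T$, the *single-step influence* $e^s$ puts mass $\rho$ on $s$. Every admissible influence is a mixture of these, namely $q=\sum_s(q_s/\rho)e^s$.

### 2.2. Plans and their losses

A *plan* is a deterministic policy that takes only neutral actions when $u=u^-$ and is optimal from every state with $u\ne u_0$. The second condition does not depend on the influence, because $u$ is constant after toggling. It also captures the re-planning that [1] performs after an unexpected toggle. Every influence has an optimal policy that is a plan.

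The *loss* $L_t(\pi)$ of a plan $\pi$ is $v^+$ minus its expected return given $\tau=t$. Define

$$L_q(\pi)=\sum_{t=1}^{T+1}q_tL_t(\pi),\qquad g(q)=\min_\pi L_q(\pi),\qquad \operatorname{Sub}(\pi;q)=L_q(\pi)-g(q).$$

Thus $v^+-g(q)$ is the optimal value under $q$, and $\operatorname{Sub}$ is the suboptimality of [1]. For single-step influences we abbreviate

$$\Lambda_s(\pi)=L_{e^s}(\pi)=\rho L_s(\pi)+\sigma L_{T+1}(\pi),\qquad g_s=g(e^s).$$

A plan is *optimal for $q$* if it minimizes $L_q$. Such a plan acts optimally at every state it reaches under $q$. Since $S_T>0$, these include all states with $u=u_0$ that it reaches under any admissible influence. It can therefore be made optimal at all states without changing any $L_t$.

**Lemma 1.** *Let $\pi$ be a plan.*

*(a) $L_t(\pi)\ge0$ for all $t$, and $0\le g(q)\le\Delta$ for all admissible $q$.*

*(b) The maximum of $\operatorname{Sub}(\pi;q)$ over admissible $q$ is attained at some $e^s$. The same holds for the expected suboptimality of a random plan.*

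*(c) For achievement, $L_1(\pi)\le L_2(\pi)\le\dots\le L_{T+1}(\pi)$.*

*(d) For maintenance and $1\le t\le T$, there is a plan $\pi^t$ with $L_j(\pi^t)=L_j(\pi)$ for $j\le t$ and $L_j(\pi^t)\le L_t(\pi)$ for $j>t$.*

**Proof.** Given $\tau$, the sequence of values of $u$ is fixed, so a plan induces a map from local states to actions. Suppose we keep this map and change some occurrences of $u^-$ to $u^+$. The actions at those times are neutral, so the law of the local trajectory is unchanged. By Assumption 1, the return does not fall. We call this *imitation*.

(a) Imitating $\pi$ with $u\equiv u^+$ shows that its return is at most $v^+$. Imitating an optimal policy for $u\equiv u^-$ earns at least $v^-$ under every influence.

(b) $L_q(\pi)$ is linear in $q$ and $g$ is concave, so the suboptimality is convex in $q$.

(c) Let $t<t'$. The runs with $\tau=t$ and $\tau=t'$ agree on the law of $l_0,\dots,l_t$ and on the rewards before time $t$. From time $t$ on, the first run has $u=u^+$ and acts optimally. It does at least as well as it would by imitating the second run.

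(d) Let $\pi^t$ agree with $\pi$, except that at each state $(l,u^+)$ at time $t$ or later it takes the action $\pi(l,u^-)$. If $\tau\le t$, no modified state is visited. If $\tau>t$, then $\pi^t$ imitates the run of $\pi$ with $\tau=t$. □

### 2.3. The approximate influence

An *interpretation strategy* selects an admissible influence $\hat q$ and a plan that is optimal for $\hat q$. It may use full knowledge of the environment. It is *oblivious* if its choice of $\hat q$ uses only the commitment. It is *randomized* if the selection is random and independent of $\tau$, in which case suboptimality is averaged over the selection.

The *risk ratio* of a strategy is the least $C\in[0,\infty]$ such that its suboptimality is at most $C\Delta$ for every environment satisfying Assumptions 1 and 2 and every admissible true influence. We write $\kappa(\hat q)$ for the risk ratio of always selecting $\hat q$. Our proofs show that it does not depend on how ties between optimal plans are broken.

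## 3. Bounds on interpretation suboptimality

We first treat deterministic strategies for each commitment type. We then evaluate the strategies of [1], and finally allow randomization. In all our examples the local dynamics ignore $u$, so Assumption 2 holds automatically.

### 3.1. Exact bounds for achievement commitments

Fix an admissible $\hat q$ with survival probabilities $S_t$, and put $x_t=1/S_t$. Then $1=x_0\le x_1\le\dots\le x_T=1/\sigma$. The next lemma compares a plan's true loss with its modeled loss in both directions.

**Lemma 2.** *For an achievement commitment, every plan $\pi$ and every $1\le s\le T$ satisfy*

$$\sigma x_s\,L_{\hat q}(\pi)\le\Lambda_s(\pi)\le x_{s-1}\,L_{\hat q}(\pi).$$

*In particular, $g_s\ge\sigma x_s\,g(\hat q)$.*

**Proof.** By Lemma 1(c), $L_{\hat q}\le(1-S_s)L_s+S_sL_{T+1}$. Multiply by $\sigma x_s$. The coefficient of $L_{T+1}$ becomes $\sigma$, and that of $L_s$ becomes $\sigma x_s-\sigma\le\rho$. Since $L_s\ge0$, the first inequality follows. Minimizing it over plans gives the bound on $g_s$.

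For the second inequality, discard the nonnegative losses before time $s$ and use Lemma 1(c) again:

$$L_{\hat q}\ge(S_{s-1}-\sigma)L_s+\sigma L_{T+1}=S_{s-1}\Lambda_s+\sigma(1-S_{s-1})(L_{T+1}-L_s)\ge S_{s-1}\Lambda_s.\qquad\square$$

One family of environments gives all our lower bounds for achievement.

**Example: Corridors.** At time $0$ the recipient enters one of the corridors $0,1,\dots,T$, and it has no later choices. Corridor $0$ pays nothing. Corridor $j\ge1$ pays only at time $j$. It pays $1$ if $u_j=u^+$ and $1-x_j\le0$ otherwise.

Assumption 1 holds, $v^+=1$, and $v^-=0$. For every $j\ge0$, corridor $j$ has loss $0$ when $\tau\le j$ and loss $x_j$ when $\tau>j$. Hence

$$L_{\hat q}(j)=1,\qquad \Lambda_s(j)=\begin{cases}\sigma x_j,&s\le j,\\ x_j,&s>j.\end{cases}\tag{1}$$

Comparing corridor $s-1$ with corridor $s$, and corridor $T$ with corridor $1$, gives

$$\operatorname{Sub}(s-1;e^s)\ge x_{s-1}-\sigma x_s,\qquad \operatorname{Sub}(T;e^1)\ge x_0-\sigma x_1.\tag{2}$$

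**Theorem 1.** *For an achievement commitment and any admissible $\hat q$,*

$$\kappa(\hat q)=\max_{1\le s\le T}\left(\frac1{S_{s-1}}-\frac{1-p}{S_s}\right).$$

*Moreover, every plan optimal for $\hat q$ has suboptimality at most $\kappa(\hat q)\,g(\hat q)$ under every admissible influence.*

**Proof.** If $\hat\pi$ is optimal for $\hat q$, Lemma 2 gives

$$\operatorname{Sub}(\hat\pi;e^s)=\Lambda_s(\hat\pi)-g_s\le(x_{s-1}-\sigma x_s)\,g(\hat q).$$

The coefficient is nonnegative, because $x_{s-1}\ge1\ge\sigma x_s$. Lemma 1(a,b) now gives both upper bounds.

For the lower bound, fix $s$ and add a bonus $\varepsilon>0$ to corridor $s-1$. By (1), this corridor becomes the unique optimum for $\hat q$. We have $\Delta\le1+\varepsilon$, and by (2) the suboptimality under $e^s$ is at least $x_{s-1}-\sigma x_s-\varepsilon$. Let $\varepsilon\to0$. □

The best influence makes the $T$ terms in Theorem 1 equal.

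**Definition 1.** The *balanced achievement influence* $q^a$ is given by

$$\frac1{S_t}=\frac{1-\sigma^{T-1}+\rho\,\sigma^{T-1-t}}{1-\sigma^T},\qquad 0\le t\le T.$$

The right side increases from $1$ to $1/\sigma$, so $q^a$ is admissible.

**Theorem 2.** *For an achievement commitment, the least risk ratio of a deterministic interpretation strategy is*

$$C_a=p\,\frac{1-(1-p)^{T-1}}{1-(1-p)^T}<p .$$

*The influence $q^a$ attains it, and no other fixed influence does. There is an environment with $\Delta=1$ in which every deterministic policy has suboptimality at least $C_a$ under some admissible influence.*

**Proof.** Substituting Definition 1 shows that $x_{s-1}-\sigma x_s=C_a$ for every $s$. Thus $\kappa(q^a)=C_a$ by Theorem 1. In the corridor environment built from $q^a$, inequality (2) gives every corridor a worst-case suboptimality of at least $C_a$. This proves the lower bound for all deterministic policies.

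For uniqueness, every admissible influence satisfies

$$\sum_{s=1}^T\sigma^{s-1}(x_{s-1}-\sigma x_s)=x_0-\sigma^Tx_T=1-\sigma^{T-1}=C_a\sum_{s=1}^T\sigma^{s-1}.$$

If no term $x_{s-1}-\sigma x_s$ exceeds $C_a$, then all equal $C_a$. Together with $x_0=1$, this determines the influence. □

### 3.2. Exact bounds for maintenance commitments

For maintenance, a plan's losses need not be monotone in the toggling time. The conditional expected losses of an optimal plan are monotone, however, because the recipient can always stop relying on the feature.

**Lemma 3.** *For a maintenance commitment, let $\hat\pi$ be optimal for an admissible $\hat q$ with survival probabilities $S_t$ and hazards $h_t$. Put $W_t=\sum_{j>t}\hat q_jL_j(\hat\pi)/S_t$. Then*

$$W_{t-1}=h_tL_t(\hat\pi)+(1-h_t)W_t\qquad(1\le t\le T),\tag{3}$$

$$g(\hat q)=W_0\ge W_1\ge\dots\ge W_T=L_{T+1}(\hat\pi)\ge0.\tag{4}$$

*In addition, $g_1\ge\rho\,g(\hat q)$.*

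**Proof.** Equation (3) follows from the definition of $W_t$. Since $\hat\pi$ is at least as good under $\hat q$ as the plan $\hat\pi^t$ of Lemma 1(d), we have $S_tW_t\le S_tL_t(\hat\pi)$. Substituting $L_t(\hat\pi)\ge W_t$ into (3) gives (4).

For any plan $\pi$, all losses of $\pi^1$ are at most $L_1(\pi)$. Hence $g(\hat q)\le L_1(\pi)$, and $\Lambda_1(\pi)\ge\rho L_1(\pi)\ge\rho\,g(\hat q)$. □

Again, one family of environments gives all the lower bounds.

**Example: A single attempt.** Choose a nonempty set $J\subseteq\{1,\dots,T\}$ and numbers $b_s>1$ for $s\in J$. The recipient may wait for as long as it likes, and may make at most one attempt. An attempt can be started at time $s-1$ for any $s\in J$. At time $s$ it pays $1$ if $u_s=u^+$ and $1-b_s<0$ otherwise. There are no other rewards.

Assumption 1 holds, $v^+=1$, and $v^-=0$. No plan starts an attempt after seeing $u^-$. Up to behavior at unreachable states, the plans are therefore:

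- $\pi_\varnothing$, which never attempts and has all losses equal to $1$;
- $\pi_s$ for $s\in J$, which starts at time $s-1$ if $u$ is still $u^+$. Its loss is $1$ for $\tau<s$, $b_s$ for $\tau=s$, and $0$ for $\tau>s$.

Under an influence $\hat q$, we get $L_{\hat q}(\pi_s)=1-S_{s-1}(1-h_sb_s)$. Consequently,

$$\pi_s\text{ is strictly better than }\pi_\varnothing\text{ under }\hat q\iff h_sb_s<1,\tag{5}$$

and it is strictly worse when $h_sb_s>1$.

Also, $\Lambda_t(\pi_s)$ equals $\rho$, $\rho b_s$, or $0$ according as $t<s$, $t=s$, or $t>s$. Comparing $\pi_s$ with $\pi_\varnothing$, $\pi_1$, and $\pi_2$, respectively, gives

$$\operatorname{Sub}(\pi_s;e^s)\ge\begin{cases}\rho b_s-1&\text{always},\\ \rho b_s&\text{if }s\ge2\text{ and }1\in J,\\ \rho(b_1-1)&\text{if }s=1\text{ and }2\in J.\end{cases}\tag{6}$$

**Theorem 3.** *For a maintenance commitment and any admissible $\hat q$,*

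$$\kappa(\hat q)=(1-p)\max\left\{\frac1{h_1}-1,\ \frac1{h_2},\ \dots,\ \frac1{h_T}\right\},$$

*where $1/0=\infty$. When this is finite, every plan optimal for $\hat q$ has suboptimality at most $\kappa(\hat q)\,g(\hat q)$ under every admissible influence.*

**Proof.** Suppose first that some $h_s=0$. Take $J=\{s\}$. By (5), the recipient chooses $\pi_s$ however large $b_s$ is. By (6), the risk ratio is infinite.

Now suppose that all hazards are positive, and let $\hat\pi$ be optimal for $\hat q$. By (3) and (4),

$$h_sL_s(\hat\pi)\le g(\hat q)-(1-h_s)W_T.$$

Since $h_s\le\rho$ and $W_T\ge0$, it follows that

$$\Lambda_s(\hat\pi)\le\frac\rho{h_s}\,g(\hat q)+\left(1-\frac\rho{h_s}\right)W_T\le\frac\rho{h_s}\,g(\hat q).\tag{7}$$

Subtract $g_s\ge0$ when $s\ge2$, and $g_1\ge\rho\,g(\hat q)$ when $s=1$. Lemma 1(a,b) gives the upper bounds.

For the lower bound, let $\varepsilon>0$ be small. Given $s\ge2$, take $J=\{1,s\}$, $b_1>1/h_1$, and $b_s=1/h_s-\varepsilon$. Then $\pi_s$ is the unique optimum for $\hat q$, and (6) gives suboptimality at least $\rho(1/h_s-\varepsilon)$.

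For $s=1$, take $J=\{1,2\}$, $b_1=1/h_1-\varepsilon$, and $b_2>1/h_2$. Then $\pi_1$ is the unique optimum, and its suboptimality is at least $\rho(1/h_1-1-\varepsilon)$. Let $\varepsilon\to0$. □

In words, a fixed influence is only as safe as its smallest hazard. An admissible influence cannot make all its hazards large, because they must produce the promised probability.

**Definition 2.** Let $\xi>1$ solve

$$\frac{\xi}{\xi+1}\left(1-\frac1\xi\right)^{T-1}=p.\tag{8}$$

The *balanced maintenance influence* $q^m$ has hazards $h^*_1=1/(\xi+1)$ and $h^*_t=1/\xi$ for $2\le t\le T$.

The left side of (8) increases strictly from $0$ to $1$. Thus $\xi$ exists and is unique, and $q^m$ is admissible.

**Theorem 4.** *For a maintenance commitment, the least risk ratio of a deterministic interpretation strategy is $C_m=(1-p)\xi$. The influence $q^m$ attains it, and no other fixed influence does. Furthermore,*

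$$C_m>1\qquad\text{and}\qquad\left|C_m-\frac{T(1-p)}{\ln(1/p)}\right|<1-p.$$

*For every $\varepsilon>0$, there is one environment with $\Delta=1$ in which every plan that is optimal for any admissible influence has worst-case suboptimality at least $C_m-\varepsilon$.*

**Proof.** Theorem 3 gives $\kappa(q^m)=\rho\xi$. If $\kappa(\hat q)\le\rho\xi$, then $h_t\ge h_t^*$ for every $t$. Since $\prod_t(1-h_t)=p=\prod_t(1-h_t^*)$, all these inequalities are equalities. This proves uniqueness.

For the lower bound we may assume $\varepsilon<\xi-1$. Take $J=\{1,\dots,T\}$ and $b_t=1/h_t^*-\varepsilon$. This environment is fixed before the recipient chooses an influence. Whatever admissible $\hat q$ it chooses, the equality of the two products gives a time $t$ with $h_t\le h_t^*$. By (5), $\pi_\varnothing$ is not optimal for $\hat q$. The recipient therefore follows some $\pi_s$. Whether $s=1$ or $s\ge2$, inequality (6) gives suboptimality at least $\rho(\xi-\varepsilon)\ge C_m-\varepsilon$.

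It remains to estimate $\xi$. The left side of (8) is a product of at least two factors in $(0,1)$. Hence $1-1/\xi>p$, which is equivalent to $C_m>1$. Next, put

$$\eta=\frac1{1-p^{1/T}}.$$

By (8), $(1-1/\xi)^T<p<(1-1/(\xi+1))^T$, so $\xi<\eta<\xi+1$. With $z=\ln(1/p)/T$, the inequalities $z/(1+z)<1-e^{-z}<z$ give $1/z<\eta<1/z+1$. Therefore $|\xi-1/z|<1$. □

For maintenance, the same guarantee holds when the provider does better than it promised.

**Proposition 1.** *Extend $q^m$ with hazard one at every time after $T$, and let $\hat\pi$ be a plan that is optimal for this model at all states. Under Assumptions 1 and 2, its suboptimality is at most $C_m\Delta$ for every law of $\tau$ with $\Pr(\tau>T)\ge p$.*

**Proof.** Define $L_j$ for all $j\le H+1$, where $j=H+1$ means that there is no toggle within the horizon. Imitation shows that these losses are nonnegative.

At a state $(l,u^+)$ at time $t>T$, the plan $\hat\pi$ is optimal given $\tau=t+1$. It thus does at least as well as it would by imitating its own run with $\tau=t$. So $L_{t+1}(\hat\pi)\le L_t(\hat\pi)$ for $t>T$.

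By convexity, it suffices to consider the extreme laws. These are the point masses $\delta_j$ and the mixtures $\rho\delta_s+p\delta_j$, where $s\le T<j$. Under $\delta_j$, the loss is at most $L_{T+1}(\hat\pi)\le\Delta$ by (4), and $C_m>1$. Under the mixture, it is at most $\Lambda_s(\hat\pi)$, which is bounded by (7). The optimal loss is nonnegative, and for $s=1$ it is at least $\rho\,g(q^m)$ by the proof of Lemma 3. The subtraction in the proof of Theorem 3 finishes the argument. □

### 3.3. Earlier influence approximations

We can now evaluate the five strategies of [1]. Four of them select a single-step influence. Minimal and maximal enablement duration do so obliviously, while minimal value timing and minimax regret timing use the environment. The fifth strategy, constant toggling, can be read as using either equal hazards $h_t$ or equal masses $q_t$.

**Corollary 1.** *For achievement, minimal enablement duration has risk ratio exactly $p$, and maximal enablement duration has risk ratio $p/(1-p)$.*

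*For maintenance, every deterministic strategy restricted to single-step influences has infinite risk ratio. Constant toggling has risk ratio $(1-p)/(1-p^{1/T})<C_m+1$ with equal hazards, and $T-(1-p)$ with equal masses.*

**Proof.** For achievement, apply Theorem 1 to $e^T$ and $e^1$.

For maintenance, take $J=\{1,2\}$ and $b_1=b_2=b$. Every single-step influence has $h_1=0$ or $h_2=0$. By (5) the recipient chooses $\pi_1$ or $\pi_2$, and by (6) its suboptimality is at least $\rho(b-1)$. Let $b\to\infty$.

Equal hazards have $h_t=1/\eta$, and $\eta<\xi+1$. Equal masses have $\rho/h_t=T-(t-1)\rho$. Theorem 3 gives both values. □

Thus four of the five strategies are unbounded for maintenance even at a fixed $(T,p)$. Constant toggling with equal hazards is finite, and is within one of the best deterministic constant.

For achievement, minimax regret timing has $e^T$ among its candidates, so by Lemma 1(b) its risk ratio is at most $p$. The same comparison with Theorem 1 of [1] appears to conflict with the achievement entry for this strategy in Table 1 of [1]. None of our results uses that entry.

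### 3.4. Randomized interpretations

A recipient could guarantee suboptimality at most $\Delta$ by ignoring the commitment and acting as if $u\equiv u^-$. That policy need not be optimal for any admissible influence, as the environment of Theorem 4 shows. Randomizing among optimal plans recovers the guarantee within an admissible interpretation. For achievement, it also improves on $C_a$.

We use the minimax theorem [11]: every finite zero-sum game has a saddle point in mixed strategies.

**Theorem 5.** *The least risk ratio of a randomized interpretation strategy is*

$$D_a=1-\frac{T(1-p)}{p}\left((1-p)^{-1/T}-1\right)$$

*for achievement, and $1$ for maintenance. Each is attained by choosing one admissible influence from the environment and randomizing among its optimal plans. This takes time polynomial in the explicit description of the environment and commitment. The lower bounds hold for all randomized policies.*

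**Proof.** *The strategy.* Consider the finite game in which the recipient chooses a plan $\pi$, an adversary chooses $s\in\{1,\dots,T\}$, and the recipient pays $\Lambda_s(\pi)-g_s$. Let $(\mu,\lambda)$ be a saddle point, and put $\hat q=\sum_s\lambda_se^s$.

Every plan in the support of $\mu$ minimizes $\sum_s\lambda_s\Lambda_s=L_{\hat q}$, so it is optimal for $\hat q$. By Lemma 1(b), the worst-case expected suboptimality of $\mu$ is the value of the game,

$$\omega=g(\hat q)-\sum_s\lambda_sg_s.$$

*Upper bounds.* For maintenance, $\omega\le\Delta$ by Lemma 1(a).

For achievement, $\lambda_s=(S_{s-1}-S_s)/\rho$. The ratios $S_{s-1}/S_s$ have product $1/\sigma$, so the arithmetic–geometric mean inequality gives

$$\sum_s\lambda_s\,\sigma x_s=\frac\sigma\rho\sum_s\left(\frac{S_{s-1}}{S_s}-1\right)\ge\frac{\sigma T}\rho\left(\sigma^{-1/T}-1\right)=1-D_a.\tag{9}$$

Equality holds for $S_t=\sigma^{t/T}$. Since $\sigma x_s\le1$, this also shows $D_a\ge0$. Lemma 2 now gives $\omega\le D_a\,g(\hat q)\le D_a\Delta$.

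*Lower bound for achievement.* Build the corridors from $S_t=\sigma^{t/T}$, and let $\lambda$ be the mixture weights of this influence. By (1), $g_s\le\sigma x_s$, and every corridor $j$ satisfies

$$\sum_s\lambda_s\operatorname{Sub}(j;e^s)\ge1-\sum_s\lambda_s\,\sigma x_s=D_a.$$

The same inequality holds for any random choice of corridor. Some $e^s$ therefore causes expected suboptimality at least $D_a$.

*Lower bound for maintenance.* Take the single-attempt environment with $J=\{1\}$ and $b_1=b>1/\rho$. Suppose the recipient attempts with probability $\alpha$. Its suboptimality is $1-\alpha$ under $e^2$, and $\alpha(\rho b-1)$ under $e^1$. The larger of these is at least $1-1/(\rho b)$. Let $b\to\infty$.

*Computation.* A plan is determined, as far as its losses are concerned, by its behavior before the toggle. That behavior is a policy in the process with $u\equiv u_0$, restricted to neutral actions for achievement. Let $y$ be its occupancy measure [12].

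The optimal values after the toggle and the numbers $g_s$ are computed by dynamic programming. Each $\Lambda_s$ is then an explicit affine function of $y$. Minimizing $\omega$ subject to the occupancy constraints and $\Lambda_s(y)-g_s\le\omega$ for all $s$ is a linear program of polynomial size. The multipliers of these $T$ inequalities give $\lambda$.

To sample a plan, draw one action independently at each state from the Markov policy associated with $y$. No state is visited twice, so this reproduces $y$ and yields an optimal $\mu$. □

The strategy just constructed needs to know the environment. For maintenance this is unavoidable.

**Proposition 2.** *For a maintenance commitment, every oblivious randomized strategy has risk ratio at least $C_m/4-1/2$.*

**Proof.** By the arithmetic–geometric mean inequality, every admissible influence satisfies $\frac1T\sum_th_t\le1-p^{1/T}=1/\eta$. Hence the strategy has $\mathbb E[h_s]\le1/\eta$ for some $s$. By Markov's inequality, $h_s<2/\eta$ with probability at least $1/2$.

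Since $C_m<\rho\eta$, the claim is trivial if $\rho\eta\le2$. Otherwise take $J=\{s\}$ and $b_s=\eta/2>1$. By (5), the recipient chooses $\pi_s$ with probability at least $1/2$. By (6), its expected suboptimality under $e^s$ is at least $\frac12(\rho\eta/2-1)>C_m/4-1/2$. □

### 3.5. Summary

For $T=2$, the deterministic constants are $C_a=p/(2-p)$ and $C_m=1+p$. For $T=10$ and $p=1/2$, we have $C_a\approx0.4995$, $D_a\approx0.282$, and $C_m\approx7.42$. As $T$ grows with $p$ fixed,

$$C_a\to p,\qquad D_a\to1+\frac{1-p}{p}\ln(1-p),\qquad \frac{C_m}{T}\to\frac{1-p}{\ln(1/p)}.$$

Maintenance has the larger constant for every $(T,p)$ in our range, with or without randomization. The lower bounds in this section all use single-step true influences, and [1, Theorem 4] shows that each of these arises from some provider's optimal policy.

## 4. More detailed maintenance commitments

A deterministic recipient can reduce its risk by asking the provider for more information. Suppose the commitment specifies *checkpoints* $0=t_0<t_1<\dots<t_k=T$ and probabilities $1=p_0\ge p_1\ge\dots\ge p_k=p$. An admissible influence, whether true or approximate, must now also satisfy $S_{t_i}=p_i$ for each $i$.

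Let $I_i=\{t_{i-1}+1,\dots,t_i\}$ and $n_i=|I_i|$. Call this block *active* if $p_i<p_{i-1}$. Define

$$\theta_i=\left(\frac{p_i}{p_{i-1}}\right)^{1/n_i},\qquad \Gamma_i=p_{i-1}\sum_{j=1}^{n_i-1}\theta_i^j,\qquad \Gamma=\max_{i\text{ active}}\Gamma_i.$$

For an active block, summing the geometric series gives

$$\frac{p_{i-1}-p_i}{1-\theta_i}=p_{i-1}+\Gamma_i.\tag{10}$$

**Theorem 6.** *For a maintenance commitment with checkpoints, every deterministic interpretation strategy has risk ratio at least $\Gamma$. The influence with hazard $1-\theta_i$ throughout each block $I_i$ has risk ratio at most $\Gamma+1$.*

**Proof.** For the upper bound, let $\hat\pi$ be optimal for the stated influence, and use the notation of Lemma 3. Put $d_t=W_{t-1}-W_t\ge0$, so that $\sum_td_t\le W_0\le\Delta$. Let $q$ be the true influence.

In an inactive block, $q_t=d_t=0$. In an active block, (3) gives $L_t(\hat\pi)=W_t+d_t/h_t$. Substituting $W_t=W_0-\sum_{j\le t}d_j$ yields

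$$L_q(\hat\pi)=W_0+\sum_{i\text{ active}}\ \sum_{t\in I_i}d_t\left(\frac{q_t}{h_t}-\Pr\nolimits_q(\tau\ge t)\right).$$

For $t\in I_i$, we have $\Pr_q(\tau\ge t)\ge q_t+p_i$ and $q_t\le p_{i-1}-p_i$. The expression in parentheses is therefore at most

$$(p_{i-1}-p_i)\left(\frac1{1-\theta_i}-1\right)-p_i=\Gamma_i,$$

by (10). Thus $\operatorname{Sub}(\hat\pi;q)\le L_q(\hat\pi)\le(1+\Gamma)\Delta$.

For the lower bound, fix an active block. Take the single-attempt environment with $J=I_i$ and all $b_s=1/(1-\theta_i)-\varepsilon$, for a small $\varepsilon>0$. Every admissible influence has $\prod_{t\in I_i}(1-h_t)=\theta_i^{n_i}$, so some hazard in the block is at most $1-\theta_i$. By (5), the recipient chooses some $\pi_s$ with $s\in I_i$.

Let the true influence $q$ put all the mass of this block on $s$. By (10),

$$L_q(\pi_s)=1-p_{i-1}+(p_{i-1}-p_i)b_s\ge1+\Gamma_i-\varepsilon.$$

Since $L_q(\pi_\varnothing)=1$, the suboptimality is at least $\Gamma_i-\varepsilon$. Let $\varepsilon\to0$. □

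Each summand of $\Gamma_i$ lies in $[p,1]$. If $n$ is the length of the longest active block, then $p(n-1)\le\Gamma\le n-1$. This gives the following answer to the question in [1, Section 5].

**Corollary 2.** *Let $B\ge1$ be an integer. With $\lceil T/B\rceil$ checkpoints spaced at most $B$ steps apart, a deterministic oblivious strategy has risk ratio at most $B$. If the specified probabilities are strictly decreasing, any deterministic strategy with risk ratio at most $B$ needs at least $pT/(B+p)$ checkpoints.*

**Proof.** In the first case $n\le B$, so $\Gamma+1\le B$. In the second case every block is active, so $n\ge T/k$ and $p(T/k-1)\le\Gamma\le B$. □

## 5. Conclusion

For a single feature under Assumptions 1–3, with $T\ge2$ and $0<p<1$, we have determined the least worst-case risk of interpreting a probabilistic commitment. The achievement bound of Zhang, Durfee, and Singh improves from $\Delta$ to $C_a\Delta$, and to $D_a\Delta$ with randomization. For maintenance, the best deterministic guarantee is $C_m\Delta$, which exceeds $\Delta$ and grows linearly with the commitment time. Knowledge of the environment does not reduce it. The recipient can escape this growth by combining that knowledge with randomization, or by obtaining intermediate probabilities from the provider.

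Several questions remain open. We have not found the exact constants for oblivious randomized strategies. Our analysis also does not cover repeated toggling, several commitment features, or the cost that checkpoints impose on the provider.
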